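# Stability of the Polynomial Part of Radial Basis Function Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data errors reach the polynomial part of a radial basis function interpolant with some amplification factor $\tau$. Schaback stated the bound $\tau\le 1+\kappa$, where $\kappa$ is the condition number of the RBF part of the system. We examine how far this can be improved for powers and thin-plate splines, with polynomials of minimal order. For $-r^\beta$ with $1\le\beta<2$ in dimension $d\ge2$, we determine the worst case of $\tau$ as a function of $\kappa$ and the number $N$ of points. The result is sharp up to constants depending on $d$ and $\beta$, and up to a logarithm if $d=2$, $\beta=1$. For the Euclidean distance, the best exponent of $\kappa$ is $(3d+1)/(4d+4)$. For thin-plate splines and powers with $\beta>2$ the stated bound fails, and no function of $\kappa$ and $N$ bounds $\tau$. On the unit ball we replace it by $1+C\sqrt{N/\lambda}$, where $\lambda$ is the smallest eigenvalue of the RBF part. This is attained up to a constant if $\beta>2$ and $d\ge2$.

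## §1. Introduction

We consider interpolation on $\mathbb R^d$ by the radial basis functions

$$
\phi(r)=\begin{cases}(-1)^m r^\beta,&\beta>0,\ \beta\notin2\mathbb N,\\ (-1)^m r^\beta\log r,&\beta\in2\mathbb N,\end{cases}
\qquad m=\lfloor\beta/2\rfloor+1 .
$$

Let $p_1,\dots,p_Q$ be a basis of the space $\mathbb P_m$ of polynomials of degree less than $m$. Let $X=\{x_1,\dots,x_N\}$ consist of $N>Q$ distinct points such that $P=(p_i(x_j))_{j,i}$ has rank $Q$. With $A=(\phi(\|x_j-x_k\|))_{j,k}$, the coefficients of the interpolant to data $f\in\mathbb R^N$ solve

$$
A\alpha+Pb=f,\qquad P^T\alpha=0. \tag{1}
$$

Unmarked norms are Euclidean. The matrix $A$ is positive definite on $V=\ker P^T$. We write $\lambda$ and $\Lambda$ for the minimum and maximum of $a^TAa$ over unit vectors $a\in V$. We put $\kappa=\Lambda/\lambda$, and $q$ denotes the minimal distance between points of $X$.

**Definition 1.** *The* amplification factor *$\tau=\tau(X)$ is the norm of the projection $f\mapsto Pb$ defined by (1). Equivalently, it is the best constant in*

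$$
\|\Delta f-A\,\Delta\alpha\|\le\tau\,\|\Delta f\| .
$$

Thus $\tau$ compares the sensitivity of the polynomial part with that of a least-squares fit, for which the constant is $1$.

Schaback [9, §2] states that $\tau\le1+\kappa$. This would follow from $\|Aa\|\le\Lambda\|a\|$ on $V$, but the definition of $\Lambda$ does not give that inequality, because $A$ need not map $V$ into itself. The eigenvalues themselves have been studied closely, for instance in [2], [4], [7] and [9]. We know of no earlier sharp bounds for $\tau$.

The answer depends on the order $m$. For $m\ge2$, we show in §2 that $\kappa$ does not control $\tau$ at all, and we give a substitute. For $1\le\beta<2$ the governing quantity is

$$
F(N,\kappa)=\kappa^{1-1/\beta}\sqrt{N\min\{N,\kappa^{1-\beta/2}\}} . \tag{2}
$$

In §3 we prove $\tau\le CF(N,\kappa)$ for all point sets. In §4 we construct sets that attain this bound for $d\ge2$, with a logarithmic loss if $d=2$, $\beta=1$. Consequently, for $1\le\beta<2$ and $d\ge2$, the least exponent for which $\tau\le C\kappa^\theta$ always holds is

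$$
\theta=\frac32-\frac1\beta-\frac\beta4+\frac{d}{2(d+\beta)}<1 . \tag{3}
$$

Positive constants $c,C$ depend only on $d$ and $\beta$. We use the following standard facts. By [9, Theorem 4],

$$
\lambda\ge cq^\beta\qquad\text{if } q\le1. \tag{4}
$$

By [10, Chapter 8], there is $c_{d,\beta}>0$ with

$$
a^TAa=c_{d,\beta}\int_{\mathbb R^d}\Big|\sum_ja_je^{i\omega\cdot x_j}\Big|^2\|\omega\|^{-d-\beta}\,d\omega,\qquad a\in V. \tag{5}
$$

For continuous compactly supported $g$, put $|g|_\phi^2=\int|\widehat g(\omega)|^2\|\omega\|^{d+\beta}d\omega$. Fourier inversion, (5) and the Cauchy–Schwarz inequality give

$$
\Big|\sum_ja_j\,g\Big(\frac{x_j-z}{\rho}\Big)\Big|\le C\rho^{-\beta/2}\,|g|_\phi\,(a^TAa)^{1/2},\qquad a\in V,\ z\in\mathbb R^d,\ \rho>0. \tag{6}
$$

Finally, let $H$ be smooth off the origin and homogeneous of degree $\nu>\beta/2$, or such a function times $\log\|x\|$. If $\zeta$ is smooth and supported in the ball $B(0,4)$, the Fourier transform of $\zeta H$ is $\mathcal O(\|\omega\|^{-d-\nu}\log\|\omega\|)$ at infinity. Hence

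$$
|\zeta H|_\phi\le C_H\|\zeta\|_{C^k} \tag{7}
$$

for a sufficiently large fixed $k$.

## §2. Stability without the Condition Number

We begin with a bound that holds for every $\beta>0$.

**Theorem 2.** *If $X$ lies in the unit ball, then $\tau\le1+C\sqrt{N/\lambda}$.*

**Proof:** From $\lambda\|\alpha\|^2\le\alpha^TA\alpha=\alpha^Tf$ we get $\alpha^TA\alpha\le\|f\|^2/\lambda$. Apply (6) and (7) with $z=x_k$, $\rho=1$ and $g=\zeta\,\phi(\|\cdot\|)$, where $\zeta=1$ on $B(0,2)$. This gives $|(A\alpha)_k|\le C\|f\|/\sqrt\lambda$ for every $k$. The claim follows from $Pb=f-A\alpha$. □

For $m\ge2$, two coalescing points show that $\lambda$ cannot be traded for $\kappa$.

**Theorem 3.** *Let $\beta\ge2$.*

*(a) In every dimension, the unit ball contains sets with $N=Q+1$, $\kappa=1$ and arbitrarily small $\lambda$ such that*

$$
\tau\ge c\lambda^{-1/2}\quad(\beta>2),\qquad\qquad \tau\ge c\,(\lambda\log(1/\lambda))^{-1/2}\quad(\beta=2).
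$$

*(b) If $\beta>2$ and $d\ge2$, then for every $N>Q$ the unit ball contains $N$-point sets with arbitrarily small $\lambda$ and $\tau\ge c\sqrt{N/\lambda}$.*

**Proof:** The derivative of order $m-2$ of $\phi(t)/t^2$ has no zero on some interval $(0,t^*)\subset(0,1)$. Fix distinct $t_1,\dots,t_{m-1}$ in this interval. Complete the points $0,t_1e_1,\dots,t_{m-1}e_1$ to a $\mathbb P_m$-unisolvent set $Y_0$ of $Q$ points in the unit ball. We add the point $\epsilon e_1$ and let $\epsilon\to0$.

Let $v$ be $\epsilon$ times the coefficient vector of the divided difference $[0,\epsilon,t_1,\dots,t_{m-1}]$ along the first axis, extended by zero. Then $v\in V$. Up to errors $\mathcal O(\epsilon)$, it has entries $a$ at $\epsilon e_1$, $-a$ at $0$, and zero elsewhere, with a fixed $a\ne0$. Since $\phi(\|\cdot\|)$ is $C^1$,

$$
v^TAv=-2a^2\phi(\epsilon)+\mathcal O(\epsilon^2).
$$

Fatou's lemma in (5) also gives $v^TAv\ge c\epsilon^2$. So $\lambda_0:=v^TAv/\|v\|^2$ is of exact order $\epsilon^2$ for $\beta>2$, and of exact order $\epsilon^2\log(1/\epsilon)$ for $\beta=2$.

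The functions $U_\epsilon=\epsilon^{-1}\sum_jv_j\phi(\|\cdot-x_j\|)$ converge locally uniformly to a function $U$. If $\beta>2$, so do their first derivatives. Moreover,

$$
U(0)=[t_1,\dots,t_{m-1}]\big(\phi(t)/t^2\big)\ne0
$$

by the choice of the $t_i$. Let $p_\epsilon\in\mathbb P_m$ interpolate $U_\epsilon$ on $Y_0$, and put $s_\epsilon=U_\epsilon-p_\epsilon$. Then $p_\epsilon\to p$ and $s_\epsilon\to s$, with $p(0)=U(0)\neq0$.

Let $X=Y\cup\{\epsilon e_1\}$, where $Y\supseteq Y_0$ consists of zeros of $s_\epsilon$. The data $f=s_\epsilon|_X$ have a single nonzero entry. It is of exact order $\lambda_0/\epsilon$, because $v^Tf=v^TAv/\epsilon$. The interpolant is $s_\epsilon$, with polynomial part $-p_\epsilon$. Therefore

$$
\tau(X)\ge c\,\epsilon\,\big\|\,p_\epsilon|_X\big\|/\lambda_0 . \tag{8}
$$

For (a), take $Y=Y_0$. Then $V$ is spanned by $v$, so $\lambda=\Lambda=\lambda_0$, and (8) gives the assertion.

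For (b), we have $s_\epsilon(0)=0$ and $|s_\epsilon(\epsilon e_1)|\ge c\epsilon$, and hence $\partial_1s(0)\ne0$. Fix a small $\delta$ such that $s$ has opposite signs at $\pm\delta e_1$. We also require that $|p|>|p(0)|/2$ on $B(0,2\delta)$ and that this ball contains no other point of $Y_0$.

Choose $N-Q-1$ distinct numbers $t\in(0,\delta)$ for which $s$ has opposite signs at $\pm\delta e_1+te_2$. For small $\epsilon$, each segment joining such a pair contains a zero of $s_\epsilon$. Adding these zeros to $Y_0$ defines $Y$. At least $N-Q\ge N/(Q+1)$ points of $Y$ lie in $B(0,2\delta)$, so (8) yields $\tau\ge c\sqrt{N/\lambda_0}$.

It remains to compare $\lambda$ with $\lambda_0$. The minimal distance in $Y$ stays bounded below as $\epsilon\to0$. By (4), for small $\epsilon$ we have $u^TAu\ge\lambda_0\|u\|^2$ for all $u\in V$ supported on $Y$. These vectors are $A$-orthogonal to $v$, because $Av$ agrees on $Y$ with a polynomial from $\mathbb P_m$. Together with $v$ they span $V$. Thus $\lambda_0/2\le\lambda\le\lambda_0$. □

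In particular, the inequality $\tau\le1+\kappa$ fails for $r^3$ on three points of the line, and for $r^2\log r$ on four points of the plane.

## §3. Upper Bounds for the Amplification

From now on $m=1$ and $\phi(r)=-r^\beta$. There is a unique vector $\gamma$ such that $\sum_j\gamma_j=1$ and $\sum_j\gamma_j\|\cdot-x_j\|^\beta$ is constant on $X$. Multiplying (1) by $\gamma^T$ shows that the constant term of the interpolant is $b=\gamma^Tf$. Hence

$$
\tau=\sqrt N\,\|\gamma\| . \tag{9}
$$

For $\beta=1$, the vector $\gamma$ is the signed measure of maximal distance energy, see [1] and [8].

Neither $\gamma$ nor $\kappa$ changes under translations and dilations of $X$. Testing $A$ with differences of two coordinate vectors gives

$$
\lambda\le q^\beta,\qquad\Lambda\ge(\operatorname{diam}X)^\beta . \tag{10}
$$

Put $\sigma=1-\beta/2$ and

$$
\Psi(x,y)=\|x\|^\beta+\|y\|^\beta-\|x-y\|^\beta .
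$$

If the origin is a point of $X$, then

$$
a^TAa=\sum_{j,k}a_ja_k\Psi(x_j,x_k)\quad(a\in V),\qquad\quad\sum_k\Psi(x_j,x_k)\gamma_k=\|x_j\|^\beta . \tag{11}
$$

We shall test the second identity with a singular weight. This follows the method of weighted positivity, which Mayboroda and Maz'ya [6] used to bound derivatives of polyharmonic functions in arbitrary domains. Their gradient bound corresponds to $\beta=1$ and odd $d\ge3$. Eilertsen [5] studied weighted positivity of fractional Laplacians with a different weight. We prove the version we need directly for the kernel.

**Lemma 4.** *Let $1\le\beta<2$ and $t=\log(\|x\|/\|y\|)$. There is $c_0>0$ such that $(\cosh\sigma t-c_0)\Psi(x,y)$ is a positive semidefinite kernel on $\mathbb R^d\setminus\{0\}$.*

**Proof:** Write $(1-z)^{\beta/2}=1-\sum_{\ell\ge1}a_\ell z^\ell$, where $a_\ell>0$ and $\sum a_\ell=1$. With $\xi=x/\|x\|$ and $\eta=y/\|y\|$, we have $\|x-y\|^2=2\|x\|\|y\|(\cosh t-\xi\cdot\eta)$. This gives

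$$
\Psi(x,y)=(\|x\|\|y\|)^{\beta/2}\Big(k_0(t)+2k_1(t)\sum_{\ell\ge1}a_\ell\,(\xi\cdot\eta)^\ell(\cosh t)^{1-\ell}\Big),
$$

where

$$
k_0(t)=2\cosh(\beta t/2)-(2\cosh t)^{\beta/2},\qquad k_1(t)=(2\cosh t)^{-\sigma}.
$$

The kernels $\xi\cdot\eta$ and $1/\cosh t$ are positive semidefinite. By Schur's product theorem, it suffices to show that $(\cosh\sigma t-c_0)k_i(t)$ is positive semidefinite on $\mathbb R$ for $i=0,1$.

Let $L_i(z)=\int_{\mathbb R}k_i(t)e^{zt}dt$ for $|\operatorname{Re}z|<\sigma$. The Fourier transform of $\cosh(st)k_i(t)$ at $u$ is $\operatorname{Re}L_i(s+iu)$. We shall prove

$$
\operatorname{Re}L_i(s+iu)\ge c_0L_i(iu),\qquad 0<s<\sigma,\ u>0, \tag{12}
$$

with $c_0$ independent of $s$. The lemma then follows by letting $s\to\sigma$.

The beta integral gives

$$
\int_{\mathbb R}(2\cosh t)^{-a}e^{zt}dt=\frac{\Gamma(\frac{a+z}2)\Gamma(\frac{a-z}2)}{2\Gamma(a)},\qquad|\operatorname{Re}z|<a,
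$$

and differentiation gives $k_0''-(1-\sigma)^2k_0=-2\beta\sigma(2\cosh t)^{-1-\sigma}$. By the product formula for $\Gamma$,

$$
L_i(z)=L_i(0)\prod_{a\in E_i}(1-z^2/a^2)^{-1},\qquad L_i(0)>0,
$$

where

$$
E_0=\{1-\sigma,\ 1+\sigma,\ 3+\sigma,\ 5+\sigma,\dots\},\qquad E_1=\{\sigma,\ 2+\sigma,\ 4+\sigma,\dots\}.
$$

Let $a_*=\min E_i$ and $\delta=a_*-s\in(0,1)$.

The argument of the product is

$$
\arg L_i(s+iu)=\sum_{a\in E_i}\int_{a-s}^{a+s}\frac{u\,dr}{r^2+u^2}.
$$

Since $s<\sigma\le1/2$, the intervals of integration are disjoint subsets of $(0,\infty)$. They miss $(0,\delta)$. They also miss all intervals $(j,j+1)$ with $j=2,4,\dots$ if $i=0$, and with $j=1,3,\dots$ if $i=1$. The integrand is decreasing and has integral $\pi/2$ over $(0,\infty)$. Hence

$$
0\le\arg L_i(s+iu)\le\frac\pi2-\arctan\frac\delta u-\frac12\arctan\frac u2 .
$$

The cosine of the argument is therefore at least $c$ for $u\ge1$, and at least $c(\delta+u)$ for $u\le1$.

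For the modulus, $|L_i(s+iu)|/L_i(iu)$ is the product over $a\in E_i$ of

$$
\frac{a^2+u^2}{\sqrt{((a-s)^2+u^2)((a+s)^2+u^2)}}\ \ge\ \frac1{1+\sigma^2/a^2}.
$$

Thus the product is at least $c$. The factor for $a=a_*$ is also at least $a_*/(2(\delta+u))$, so the product is at least $c/(\delta+u)$ as well. Combining modulus and argument proves (12). □

**Lemma 5.** *Let $1\le\beta<2$ and $\operatorname{diam}X\le2$. Fix $x_\ell\in X$, put $r_j=\|x_j-x_\ell\|$, and define $w\in V$ by $w_j=\gamma_jr_j^{-\sigma}$ for $j\ne\ell$. Then*

$$
w^TAw\le C\qquad\text{and}\qquad\max_j|\gamma_j|\le Cq^{1-\beta}.
$$

**Proof:** Translate $x_\ell$ to the origin, and write $W_\ell=w^TAw$. We have

$$
(r_jr_k)^{-\sigma}\cosh\big(\sigma\log(r_j/r_k)\big)=\tfrac12\big(r_j^{-2\sigma}+r_k^{-2\sigma}\big).
$$

So Lemma 4 and (11) give

$$
c_0W_\ell\le\sum_{j,k\ne\ell}\gamma_jr_j^{-2\sigma}\Psi(x_j,x_k)\gamma_k=\sum_{j\ne\ell}\gamma_jr_j^{2\beta-2}. \tag{13}
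$$

Suppose that $x_\ell$ is a nearest neighbour of $x_j$. Then (6), applied to $w$ and a bump of radius $r_j$ centred at $x_j$, yields

$$
|\gamma_j|=r_j^\sigma|w_j|\le Cr_j^{1-\beta}W_\ell^{1/2}\le Cq^{1-\beta}W_\ell^{1/2}. \tag{14}
$$

It remains to bound $W_\ell$ for every $\ell$. If $\beta>1$, the right side of (13) equals $\sum_jw_jr_j^\nu$ with $\nu=3\beta/2-1>\beta/2$. By (6) and (7) it is at most $CW_\ell^{1/2}$, so $W_\ell\le C$.

If $\beta=1$, the right side of (13) is $1-\gamma_\ell\le1+\|\gamma\|_\infty$. Then (14) gives $\|\gamma\|_\infty^2\le C(1+\|\gamma\|_\infty)$. Hence $\|\gamma\|_\infty\le C$, and again $W_\ell\le C$. □

Next we show that a small value of $\Lambda$ forces the points to concentrate.

**Lemma 6.** *Let $0<\beta<2$. There is $x_\ell\in X$ such that, for every $r>0$,*

$$
n(r):=\#\{j:\|x_j-x_\ell\|>r\}\le C\Lambda r^{-\beta}.
$$

*Moreover, $N\le C\kappa^{d/(d+\beta)}$.*

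**Proof:** All balls are closed. Suppose that $n$ points lie in $B(z,\rho)$ and $n$ points lie outside $B(z,2\rho)$. Let $a\in V$ have entries $1$ and $-1$ on these two groups. Applying (6) to a cutoff function gives $n\le C\rho^{-\beta/2}(2n\Lambda)^{1/2}$, that is,

$$
n\le C\Lambda\rho^{-\beta}. \tag{15}
$$

Let $B(x_\ell,r_0)$ be a smallest ball that is centred in $X$ and contains more than $N/2$ points. For $r\ge2r_0$, the first claim is (15) with $\rho=r/2$.

Now cover $X\cap B(x_\ell,r_0)$ by at most $C$ balls of radius $r_0/4$ centred in $X$. One of them contains at least $cN$ points. By minimality of $r_0$, at least $N/2$ points lie outside its double. So (15) gives $N\le C\Lambda r_0^{-\beta}$, which settles the case $r<2r_0$.

Finally, comparing volumes gives $N\le(1+2r/q)^d+n(r)$. Take $r=\lambda^{1/\beta}\kappa^{1/(d+\beta)}$ and use (10). □

**Theorem 7.** *Let $1\le\beta<2$ and $d\ge1$. With $F$ and $\theta$ from (2) and (3), every set $X$ satisfies*

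$$
\tau\le CF(N,\kappa)\qquad\text{and}\qquad\tau\le C\kappa^\theta .
$$

**Proof:** Scale $X$ to diameter $1$, so that $1/\lambda\le\kappa$ by (10). Lemma 5 and (10) give

$$
\gamma_j^2\le C\lambda^{2/\beta-2}\quad\text{for all } j. \tag{16}
$$

Take $x_\ell$ from Lemma 6. By Lemma 5,

$$
\lambda\sum_{j\ne\ell}\gamma_j^2r_j^{\beta-2}\le w^TAw\le C.
$$

We use this for the points with $0<r_j\le r$, and (16) for the others. The result is

$$
\|\gamma\|^2\le C\,\frac{r^{2-\beta}}\lambda+C\,(1+\Lambda r^{-\beta})\,\lambda^{2/\beta-2}.
$$

For $r=\lambda^{1/\beta}\kappa^{1/2}$, the right side is at most $C\lambda^{2/\beta-2}\kappa^{1-\beta/2}$. Summing (16) gives the alternative bound $C\lambda^{2/\beta-2}N$. Since $\lambda^{2/\beta-2}\le\kappa^{2-2/\beta}$, the first assertion follows from (9). The second follows by inserting $N\le C\kappa^{d/(d+\beta)}$. □

For the Euclidean distance, the error in the constant term thus satisfies

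$$
|\Delta b|\le C\min\{\sqrt N,\kappa^{1/4}\}\,\|\Delta f\| .
$$

## §4. Lower Bounds for the Amplification

Our examples have three parts. A remote point creates a nearly linear potential near the origin. Many close pairs of points respond to it with large weights of opposite signs. A dense cluster supplies the remaining points without disturbing the pairs.

The number of pairs is chosen so that they just begin to screen each other. This is analogous to the critical density of small obstacles in the work of Cioranescu and Murat [3].

By Lemma 6, every set has $\kappa\ge cN^{1+\beta/d}$. Up to a constant, the next theorem therefore covers all possible values of the condition number.

**Theorem 8.** *Let $1\le\beta<2$, $d\ge2$, $N\ge4$ and $K\ge N^{1+\beta/d}$. Put $L=\log K$ if $(d,\beta)=(2,1)$, and $L=1$ otherwise. Then there is a set of $N$ points in $\mathbb R^d$ with*

$$
\kappa\le CK\qquad\text{and}\qquad\tau\ge cF(N,K/L).
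$$

**Proof:** If $K$ is bounded, then so is $N$, and any fixed $N$-point set will do because $\tau\ge1$. So let $K$ be large. All limits below are for $K\to\infty$, uniformly in $N$. Put

$$
\epsilon=K^{-1/\beta},\quad R=\epsilon\sqrt{KL},\quad\rho=C_1\epsilon K^{1/(d+\beta)},\quad n=\big\lfloor\min\{(N-2)/2,\ (K/L)^\sigma\}\big\rfloor ,
$$

where $C_1=C_1(d)$ is so large that $B(0,\rho)$ contains at least $N$ points of $\epsilon\mathbb Z^d$. Then $R\to0$, $\rho/R\to0$ and $1\le n\le R/\epsilon$. Since $L^{\beta-1}=1$ in all cases, we also have

$$
nR^\beta\le1,\qquad N\rho^\beta\le C,\qquad Ln\epsilon^2R^{\beta-2}\le\epsilon^\beta . \tag{17}
$$

*The point set.* Let $M=\lceil n^{1/(d-1)}\rceil$. Choose $n$ points $y_1,\dots,y_n$ from the grid of spacing $R/M\ge\epsilon$ in the cube $\{0\}\times[R,2R)^{d-1}$. Summing over shells of this grid gives

$$
\sum_{i'\ne i}\|y_i-y_{i'}\|^{\beta-2}\le C(R/M)^{\beta-2}\sum_{l=1}^Ml^{\,d+\beta-4}\le CLnR^{\beta-2}. \tag{18}
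$$

The set $X$ consists of

- the remote point $x_N=e_1$,
- the $n$ pairs $y_i\pm\epsilon e_1$,
- a cluster of $N-1-2n$ points of $\epsilon\mathbb Z^d\cap B(0,\rho)$, including the origin.

Its minimal distance is at least $\epsilon$, so $\lambda\ge c/K$ by (4). By (11), $\Lambda$ is at most the trace of the positive semidefinite matrix $(\Psi(x_j,x_k))$. So (17) gives

$$
\Lambda\le2\sum_j\|x_j\|^\beta\le C\,(1+nR^\beta+N\rho^\beta)\le C .
$$

Hence $\kappa\le CK$.

*A local estimate.* Let $H$ be a coordinate function, of degree $\nu=1$, or let $H(x)=\|x\|^\beta$, of degree $\nu=\beta$. Let $\zeta$ be smooth and supported in $B(0,2)$. Take $w$ from Lemma 5, with $x_\ell=0$. The function $\|x\|^\sigma H(x)$ has degree $\sigma+\nu>\beta/2$. Applying (6) and (7) to $w$ and $g=\zeta\,\|\cdot\|^\sigma H$ gives

$$
\Big|\sum_j\gamma_j\,\zeta(x_j/t)H(x_j)\Big|\le C\|\zeta\|_{C^k}\,t^{\nu+1-\beta},\qquad t>0. \tag{19}
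$$

*The weight of the remote point.* By (11),

$$
2\gamma_N+\sum_{j<N}\gamma_j\Psi(e_1,x_j)=1 .
$$

Near the origin, $\Psi(e_1,x)=\|x\|^\beta+(1-\|x-e_1\|^\beta)$. The second term is smooth and vanishes at $0$, so it is a sum of coordinate functions times smooth functions. All $x_j$ with $j<N$ lie in the ball of radius $t=2\sqrt d\,R$, and $e_1$ lies outside its double. By (19), the sum over $j<N$ is $\mathcal O(R+R^{2-\beta})$. Therefore $\gamma_N\to1/2$.

*The weights of the pairs.* Define

$$
U(x)=\sum_{i=1}^n\big(\|x-y_i+\epsilon e_1\|^\beta-\|x-y_i-\epsilon e_1\|^\beta\big).
$$

Since $\sum_j\gamma_j\|\cdot-x_j\|^\beta$ takes the same value at both points of each pair,

$$
\sum_j\gamma_jU(x_j)=0 . \tag{20}
$$

We estimate the contribution of each part of $X$ to (20).

At the remote point, $U(e_1)=(2\beta+o(1))\,n\epsilon$. It contributes $(\beta+o(1))\,n\epsilon$.

For the cluster, note that $U$ is odd in the first coordinate $x^{(1)}$. On $B(0,R/2)$ its derivatives of order $j$ are $\mathcal O(n\epsilon R^{\beta-1-j})$. There we can write $U=x^{(1)}G$, where the derivatives of order $j$ of $G$ are $\mathcal O(n\epsilon R^{\beta-2-j})$. Apply (19) with $t=\rho$, $H=x^{(1)}$, and $\zeta$ equal to $G(\rho\,\cdot)$ times a fixed cutoff function. This shows that the cluster contributes

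$$
\mathcal O\big(n\epsilon(\rho/R)^{2-\beta}\big)=o(n\epsilon).
$$

At the pairs, the concavity of $r^{\beta/2}$, together with (18) and (17), gives

$$
|U(y_i\pm\epsilon e_1)|\le(2\epsilon)^\beta+2\beta\epsilon^2\sum_{i'\ne i}\|y_i-y_{i'}\|^{\beta-2}\le C\epsilon^\beta .
$$

Their contribution is therefore at most $C\epsilon^\beta\sqrt{2n}\,\|\gamma\|$ in absolute value.

By (20), the pairs must cancel the other two contributions. Hence

$$
\|\gamma\|\ge c\sqrt n\,\epsilon^{1-\beta}=c\sqrt n\,K^{1-1/\beta}.
$$

Since $n\ge c\min\{N,(K/L)^{1-\beta/2}\}$, the theorem follows from (9). □

Now choose $K=N^{1+\beta/d}$. Then $N\ge K^{1-\beta/2}$ and $F(N,K)=K^\theta$, so Theorems 7 and 8 combine as follows.

**Corollary 9.** *Let $1\le\beta<2$ and $d\ge2$. The bound $\tau\le C\kappa^\theta$ holds for all point sets with $\theta$ from (3), and it fails for every smaller exponent. For the Euclidean distance,*

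$$
\theta=\frac{3d+1}{4d+4},
$$

*which is $7/12$ in the plane and $5/8$ in space.*

For $0<\beta<1$, Theorem 2, Lemma 6 and (10) give $\tau\le C\kappa^{1/2+d/(2d+2\beta)}$. Within our family of functions, a bound in terms of $\kappa$ therefore exists precisely when $m=1$. We have not determined the best exponent for $0<\beta<1$ or for $d=1$, nor whether the logarithms in Theorems 3 and 8 are necessary.
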